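\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\HH{\mathbb{H}}
\def\YY{\mathbb{Y}}
\def\G{\mathcal{G}}
\def\Pen{\mathcal{P}}
\def\tO{\widetilde{\mathcal{O}}}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\osc{\operatorname{osc}}
\def\sgn{\operatorname{sgn}}
\def\Lip{\operatorname{Lip}}
\def\clip{\operatorname{clip}}

\title{\textbf{The Pointwise Limit Law of Least Squares ReLU Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence rates for neural network regression are well understood, but the distribution of the fitted value at a test point is not. We determine this distribution for norm-penalized least squares over ReLU networks with all layers trained. The covariates are Gaussian and the regression function is an unknown function of an unknown linear index, a structure that is not imposed on the network. At points of nonzero curvature the error is of order $n^{-2/5}$. Its limit law is not normal, and it does not depend on the depth, the dimension or the penalty level. The law holds at every such point for one hidden layer with weight decay, and for any depth when the input layer is linear. For plain networks of any depth it holds at all but a vanishing fraction of these points. In the first two cases, a single fit yields an asymptotically exact confidence interval: one counts the training inputs on the same linear piece as the test point.

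\vspace{0.5cm}\noindent{\bf KEY WORDS}: Statistical inference, Deep nonparametric regression, Limit distribution, Weight decay, Single-index model.
\end{abstract}

\section{Introduction}
Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)\in\R^d\times\R$, and let $f_0(x)=\E(Y|X=x)$. Deep nonparametric regression estimates $f_0$ by a least squares fit $\wh f$ over neural networks. The integrated risk of such fits has been studied in depth \cite{BK19,SH20,KL21}. To attach an error bar to the prediction $\wh f(x)$, one needs the distribution of $\wh f(x)-f_0(x)$.

Jiao, Kang, Liu, Peng and Zuo \cite{JKLPZ24} identify this distribution as the missing piece of the theory, and regard it as out of reach of $M$- and $Z$-estimation. They avoid it by training a conditional diffusion model and drawing $M$ synthetic responses at $x$. From the mean $\overline Y$ and standard deviation $S$ of these responses they form the interval
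\begin{equation}\label{eq:source}
\overline Y\pm z_{\alpha/2}\,S/\sqrt M .
\end{equation}
Its width measures Monte Carlo error, which must dominate the training error. For a scalar response their theorem requires $n\ge M^{4(d+5)}$, so the length is at least of order $n^{-1/(8(d+5))}$.

In this paper we return to the distribution of the least squares network itself. We work in the Gaussian single-index model $f_0(x)=g_0(\theta^\top x)$, a standard setting for the study of feature learning. We prove that
\begin{equation}\label{eq:intro}
n^{2/5}\big(\wh f(x)-f_0(x)\big)\ \Rightarrow\ \left(\frac{\sigma^4g_0''(t)}{24\,\varphi(t)^2}\right)^{1/5}\HH''(0),\qquad t=\theta^\top x .
\end{equation}
Here $\sigma^2$ is the noise variance, $\varphi$ is the standard normal density, and $\HH$ is the invelope of integrated Brownian motion \cite{GJW01a}. This is the limit law of univariate convex regression, although the network is given neither $\theta$ nor a shape constraint. It leads to the interval
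\begin{equation}\label{eq:ci}
\wh f(x)\pm q\,\wh S_x/\sqrt{N_x},
\end{equation}
where $N_x$ counts the training inputs on the same linear piece of $\wh f$ as $x$, $\wh S_x^2$ is their mean squared residual, and $q$ is a quantile of a universal law. It has the form of \eqref{eq:source}, with a sample size that is read off the fitted network.

\subsection{Main Contributions}
\begin{itemize}
\item We show that a penalized ReLU network of any fixed depth agrees with the univariate fit of an oracle who knows $\theta$, up to an error far smaller than the oracle's own. The dimension may grow as a small power of $n$.
\item We prove \eqref{eq:intro} and show that the limit is not normal. To our knowledge, this is the first pointwise limit law, centered at a nonparametric regression function, for a least squares network with learned features.
\item For one hidden layer, and for any depth with a linear input layer, we prove that \eqref{eq:ci} has asymptotically exact coverage and length of order $n^{-2/5}$. It needs no resampling, undersmoothing or curvature estimate.
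\end{itemize}

\subsection{Related Work}
\noindent\textbf{Deep nonparametric regression:}
The results of \cite{BK19,SH20,KL21} concern integrated risk, as do those for norm-penalized shallow networks \cite{Bach17,PN23}. Ding et al.\ \cite{DLLX26} show that ReLU least squares estimators can converge slowly in the uniform norm, and obtain uniform rates for smooth activations. These results bound the error without giving its distribution.

\noindent\textbf{Statistical inference:}
Networks have been used as nuisance estimators for root-$n$ functionals \cite{FLM21}. Inference on $f_0$ itself has relied on the bootstrap \cite{MP24,CJKS26}, subsampled ensembles \cite{ML25}, synthetic samples \cite{JKLPZ24}, or the kernel regime, in which features are not learned \cite{HLZ23}.

\noindent\textbf{Penalized networks:}
Path norms are studied in \cite{NTS15}. In one dimension, weight decay on one hidden layer penalizes the total variation of the derivative \cite{SESS19}, which links it to locally adaptive splines \cite{MvdG97}. It is known that weight decay aligns neurons with the index under Gaussian inputs \cite{MH23}, and that linear layers favor single-index functions \cite{POW25}. We need such alignment at any depth and with error $o(n^{-2/5})$.

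\noindent\textbf{Shape-constrained estimation:}
The rate and the limit law of convex regression are due to Mammen \cite{Mam91} and to Groeneboom, Jongbloed and Wellner \cite{GJW01a,GJW01b}. Our local analysis follows their plan of bounding gaps between kinks and passing to the limit in the optimality conditions. Here those conditions hold only approximately, and convexity has to be proved. That a total variation penalty acts locally as a shape constraint goes back to \cite{MvdG97}. Normalization by the length of a linear piece, and the resulting pivot, are due to Deng, Han and Sen \cite{DHS23}.

\subsection{Notations and Paper Organization}
We write $u_+=\max(u,0)$, $|\cdot|$ for the Euclidean norm, and $\osc H=\sup H-\inf H$. The map $\clip_\delta$ projects onto $[-\delta,\delta]$. The empirical inner product and norm are $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$. Piecewise linear functions are continuous with finitely many kinks. A kink is convex if the slope increases there, and concave otherwise. We put $R=\sqrt d\log n$.

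Constants $c,C$ may depend on $g_0$, the noise law, the depth $L$ and the interval $I$ below, but not on $n$, $d$ or the penalty level $\lambda$. The notation $\tO(\cdot)$ hides a factor $C(d\lambda^{-1}\log n)^{C'}$ with $C'$ an absolute constant. Bounds on random quantities hold with probability tending to one.

Section \ref{sec:pre} gives preliminaries and Section \ref{sec:set} defines the estimators. Section \ref{sec:th} states the results, Section \ref{sec:sk} outlines the proofs, and Section \ref{sec:con} concludes. Full proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}
\begin{definition}[ReLU networks and path norms]
A network of depth $0$ is a map $u(x)=v^\top x+b$, with $\|u\|=|v|$. A network of depth $l+1$ is a finite sum
\begin{equation}\label{eq:net}
u=b+\sum_ja_j(u_j)_+,\qquad\text{with}\quad\|u\|=\sum_j|a_j|\,\|u_j\|,
\end{equation}
where the $u_j$ have depth $l$. For a unit vector $w$, define $\|u\|_w$ and $\|u\|_{w^\perp}$ by the same recursion, starting from $|v^\top w|$ and $|v-(v^\top w)w|$.
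\end{definition}
Depth thus counts hidden layers, and the norms are functions of the weights. Minkowski's inequality gives
\begin{equation}\label{eq:pyth}\|u\|_w^2+\|u\|_{w^\perp}^2\le\|u\|^2.
\end{equation}
The function $u$ is $\|u\|$-Lipschitz, and it is $\|u\|_{w^\perp}$-Lipschitz in directions orthogonal to $w$. For $z\perp w$, the slice $u_z(t)=u(tw+z)$ is a univariate network of norm $\|u\|_w$.

\medskip\noindent\textbf{The invelope:}
Let $W$ be a standard two-sided Brownian motion, and put $\YY(s)=\int_0^sW(u)\,du+s^4$. By \cite[Theorem 2.1]{GJW01a}, there is an almost surely unique random function $\HH$ on $\R$ such that
\begin{equation}\label{eq:inv}
\HH''\text{ is convex},\qquad\HH\ge\YY,\qquad\int(\HH-\YY)\,d\HH'''=0.
\end{equation}
The following properties are essentially known \cite{GJW01a,DHS23}. We include a short proof.
\begin{lemma}\label{lem:inv}
Almost surely, the contact set $\{\HH=\YY\}$ equals the support of $d\HH'''$ and does not contain $0$. The variable $\HH''(0)$ is not constant.
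\end{lemma}
Let $\tau^-<0<\tau^+$ be the contact points adjacent to $0$, and put $\mathbb L=\sqrt{\tau^+-\tau^-}\,\HH''(0)$. Quantiles of $|\mathbb L|$ are simulated in \cite{DHS23}.

\section{Problem Setting}\label{sec:set}
\noindent\textbf{Estimators:}
Fix a depth $L\ge1$. Let $\wh f$ be any measurable choice of minimizer of
\begin{equation}\label{eq:obj}
\tfrac12\|Y-f\|_n^2+\lambda\Pen(f)
\end{equation}
over one of the following classes.
\begin{itemize}
\item \emph{Plain networks:} $f$ has depth $L$, and $\Pen(f)=\|f\|$.
\item \emph{Networks with a linear input layer:} $f(x)=F(Ax)$, where $A\in\R^{d\times d}$ and $F$ has depth $L$, and $\Pen(f)=\|A\|_{\rm F}\|F\|$.
\end{itemize}
In the second case $f$ is also a plain network, with $\|f\|\le\Pen(f)$. For plain networks with $L=1$, rescaling each neuron shows that $\Pen$ is equivalent to ordinary weight decay $\frac12\sum_j(a_j^2+|v_j|^2)$.

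Widths are unrestricted. By Carath\'eodory's theorem, each sum \eqref{eq:net} can be reduced to $n+1$ terms without changing the fitted values or increasing the norm. After the units are normalized, all parameters can be taken bounded, so minimizers exist. Our results therefore cover every global minimizer of any architecture with widths at least $(n+1)^L$.

\medskip\noindent\textbf{Univariate fits:}
For a unit vector $w$, let $\wt g_w$ denote any minimizer of $\frac12\|Y-g(w^\top X)\|_n^2+\lambda\|g\|$ over univariate networks of depth $L$. The oracle estimator is $\wt g_\theta(\theta^\top x)$.

\medskip\noindent\textbf{Statistical inference:}
The interval is computed from a single fit, as in Algorithm \ref{alg}.
\begin{algorithm}[H]
\caption{Confidence Interval from One Trained Network}\label{alg}
\begin{algorithmic}
\STATE 1. {\bf Input:} the data, $\lambda$, a test point $x$, and a quantile $q$ of $|\mathbb L|$.
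\STATE 2. Obtain $\wh f$ from \eqref{eq:obj}.
\STATE 3. Let $\mathcal N_x=\{i:\wh f\text{ is affine on the segment }[x,X_i]\}$ and $N_x=\#\mathcal N_x$.
\STATE 4. Let $\wh S_x^2=N_x^{-1}\sum_{i\in\mathcal N_x}(Y_i-\wh f(X_i))^2$.
\STATE 5. {\bf Output:} the interval \eqref{eq:ci}, or $\R$ if $N_x=0$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:th}
\begin{assumption}[Model]\label{a1}
$X\sim N(0,\mathbf I_d)$ and $Y=g_0(\theta^\top X)+\varepsilon$, where $|\theta|=1$ and $g_0$ is Lipschitz. The noise is independent of $X$, centered and sub-Gaussian, with variance $\sigma^2>0$. Neither $g_0$ nor the noise law depends on $n$.
\end{assumption}
\begin{assumption}[Curvature]\label{a2}
On a neighborhood of a compact interval $I$, $g_0$ is twice continuously differentiable and $g_0''\ne0$.
\end{assumption}
\begin{assumption}[Penalty and dimension]\label{a3}
$d\,n^{-c_0}\le\lambda\le\lambda_0$. Here $c_0>0$ is a sufficiently small absolute constant, and $\lambda_0>0$ is sufficiently small in terms of $g_0$ and $I$.
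\end{assumption}
\begin{remark}
The link need not be convex or monotone on the whole line. The penalty level may stay fixed or decay polynomially. We choose $c_0$ so that every factor hidden in $\tO(\cdot)$ is $O(n^{1/100})$, and we have not optimized it.
\end{remark}

Assumptions \ref{a1}--\ref{a3} are in force from now on.

\begin{theorem}[Oracle Equivalence]\label{th:oracle}
For both classes and every $L\ge1$,
\[
\|\wh f-\wt g_\theta(\theta^\top\cdot)\|_n=\tO(n^{-1/2}),\qquad\|\wh f\|_{\theta^\perp}=\tO(n^{-1/2}).
\]
With a linear input layer, there are moreover a unit vector $\wh w$ and a univariate fit $\wt g_{\wh w}$ such that, with probability tending to one, $|\wh w-\theta|=\tO(n^{-1/2})$ and $\wh f(x)=\wt g_{\wh w}(\wh w^\top x)$ for all $x$.
\end{theorem}

For $t\in I$, let $a_n(t)$ be the real fifth root of $\sigma^4g_0''(t)/(24\varphi(t)^2n^2)$. With $d_{\rm BL}$ the bounded Lipschitz distance between laws, put
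\[
\mathsf d_n(t)=\sup_{x:\ \theta^\top x=t,\ |x|\le R}d_{\rm BL}\left(\frac{\wh f(x)-f_0(x)}{a_n(t)},\ \HH''(0)\right).
\]

\begin{theorem}[Limit Law]\label{th:limit}
\leavevmode
\begin{itemize}
\item[(a)] For plain networks with $L=1$, and for networks with a linear input layer and any $L\ge1$, we have $\mathsf d_n(t)\to0$ for every $t\in I$.
\item[(b)] For plain networks with any $L\ge1$, we have $\int_I\mathsf d_n(t)\,dt\to0$.
\item[(c)] $\PP(|\HH''(0)|>u)\le C\exp(-cu^{5/2})$ for $u\ge0$. Hence in case (a), no deterministic centering and scaling gives $\wh f(x)$ a nondegenerate normal limit.
\end{itemize}
\end{theorem}
\begin{remark}
The rate $n^{-2/5}$ is the pointwise minimax rate for a twice differentiable link with $\theta$ known. The limit contains no bias from the penalty, even when $\lambda$ is fixed. The penalty can still bias the fit near inflection points and in the tails.
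\end{remark}

\begin{theorem}[Confidence Interval]\label{th:ci}
In case (a) of Theorem \ref{th:limit}, fix $t_0\in I$ and let $\theta^\top x=t_0$ and $|x|\le R$. Then
\[
\sqrt{N_x}\,|\wh f(x)-f_0(x)|/\wh S_x\ \Rightarrow\ |\mathbb L|.
\]
For every continuity point $q>0$ of the law of $|\mathbb L|$, the coverage of \eqref{eq:ci} tends to $\PP(|\mathbb L|\le q)$, and its length is $O_{\PP}(n^{-2/5})$.
\end{theorem}

\section{Proof Sketch}\label{sec:sk}
\subsection{Bound the Gain from Leaving the Index Direction}
A deep network could in principle fit the noise by switching a small dependence on the irrelevant directions on and off many times. We show that frequent switching wastes path norm.

Let $g$ be piecewise linear with successive slopes $c_1,\ldots,c_K$. Its \emph{slope path} is the polygonal path $0\to c_1\to\cdots\to c_K\to0$ in $\R$. Let $2V(g)$ be its length. Let $2V_m(g)$ be the maximum of
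\begin{equation}\label{eq:Vm}
|y_1|+|y_2-y_1|+\cdots+|y_m-y_{m-1}|+|y_m|
\end{equation}
over points $y_1,\ldots,y_m$ met in this order along the path, with repetitions allowed.

\begin{lemma}\label{lem:slope}
\leavevmode
\begin{itemize}
\item[(a)] $V$ and $V_m$ are seminorms, and neither increases under $g\mapsto g_+$. Hence $V_m(g)\le V(g)\le\|g\|$ for univariate networks of any depth.
\item[(b)] The total variation of $\clip_\delta\circ g$ on $[-R,R]$ is at most $2m\delta+2R(V(g)-V_m(g))$.
\item[(c)] Let $H$ be piecewise linear, with $H'$ of compact support and $\osc H\le\lambda$. If $m\ge1+2\lambda^{-1}\int|H'|$, then $-\int g'H'\le\lambda\big(\frac34V(g)+\frac14V_m(g)\big)$.
\end{itemize}
\end{lemma}
For $V$, part (a) is a form of a classical fact about positive parts \cite{Sav96}.

Fix $m$, a unit vector $w$ and $z\perp w$. For a network \eqref{eq:net}, define the wasted norm and the transversal part by
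\[
s_z(u)=\|u\|_w-V_m(u_z),\qquad s_z^*(u)=\sum_j|a_j|s_z(u_j),\qquad\Delta_zu(x)=u(x)-u_z(w^\top x).
\]
At depth $0$ we have $s_z=0$ and set $s_z^*=0$. Then $s_z^*=0$ at depth $1$, and Lemma \ref{lem:slope}(a) gives $0\le s_z^*\le s_z$ at every depth.

On the ball $\{|x|\le R\}$, let $\G_0$ be the closed absolutely convex hull of the indicators of half-spaces. Let $\G_{l+1}$ be that of $\G_l\cup\{\phi_+:\phi\in\G_l\}$.

\begin{lemma}\label{lem:struct}
If $f$ has depth $L$ and $|z|\le R$, then on the ball
\[
\Delta_zf\in CR\big(m\|f\|_{w^\perp}+s_z^*(f)\big)\,\G_L .
\]
\end{lemma}

The class $\G_L$ has Rademacher complexity $\tO(n^{-1/2})$, and Lemma \ref{lem:slope}(c) pays for the term $s_z^*$. This gives the inequality behind Theorem \ref{th:oracle}.

\begin{lemma}\label{lem:dual}
There are numbers $\zeta_w=\tO(n^{-1/2}+|w-\theta|)$ such that the following holds with probability tending to one. For all unit vectors $w$ with $\zeta_w\le\lambda/4$, and all networks $f$ of depth $L$,
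\[
\langle Y-\wt g_w(w^\top X),f\rangle_n\le\lambda\|f\|_w+\zeta_w\|f\|_{w^\perp}.
\]
\end{lemma}

\subsection{Locate the Kinks}
Given a unit vector $w$ and $\rho\in\R^n$ with $\sum_i\rho_i=0$, put $t_i=w^\top X_i$ and
\begin{equation}\label{eq:H}
H(t)=\frac1n\sum_i\rho_i(t_i-t)_+,\qquad S(t)=-H'(t+)=\frac1n\sum_i\rho_i1\{t_i>t\}.
\end{equation}
Call a data-dependent triple $(w,g,\rho)$, with $g$ piecewise linear, \emph{admissible} if with probability tending to one:
\begin{itemize}
\item[(K1)] $|g(0)|+\Lip(g)=\tO(1)$ and $|w-\theta|+\max_i|Y_i-g(t_i)-\rho_i|=\tO(n^{-1/2})$.
\item[(K2)] $\osc H\le2\lambda$. At convex kinks of $g$, $H\ge\max H-\kappa$ with $\kappa=\tO(n^{-1})$. At concave kinks, $H\le\max H-\lambda/2$.
\end{itemize}

\begin{lemma}\label{lem:adm}
The oracle fit and its residuals form an admissible triple with $w=\theta$. In case (a) of Theorem \ref{th:limit}, there is an admissible triple with $\rho_i=Y_i-\wh f(X_i)$ and
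\[
\sup_{|x|\le R}|\wh f(x)-g(w^\top x)|=\tO(n^{-1/2}).
\]
\end{lemma}

\subsection{Pass to the Local Limit}
Replacing $Y$ by $-Y$ if necessary, we assume that $g_0''>0$ on $I$. Fix $t_0\in I$ and put
\[
\varphi_0=\varphi(t_0),\qquad a_n=a_n(t_0),\qquad h=\left(\frac{576\,\sigma^2}{n\varphi_0g_0''(t_0)^2}\right)^{1/5}.
\]
Then $a_n=g_0''(t_0)h^2/24$ and $a_n^2n\varphi_0h=\sigma^2$.

\begin{lemma}\label{lem:local}
Let $(w,g,\rho)$ be admissible. With probability tending to one, $g$ is convex and $|g-g_0|=\tO(n^{-1/3})$ on a fixed neighborhood of $t_0$. If $t_0+h\tau_n^\pm$ are the kinks of $g$ adjacent to $t_0$, then
\[
\left(\frac{g(t_0)-g_0(t_0)}{a_n},\ \tau_n^-,\ \tau_n^+\right)\Rightarrow\big(\HH''(0),\ \tau^-,\ \tau^+\big).
\]
The tail bound in Theorem \ref{th:limit}(c) also holds.
\end{lemma}

\section{Conclusion}\label{sec:con}
In the Gaussian single-index model, a penalized least squares network has an explicit, non-normal pointwise limit law. In case (a) of Theorem \ref{th:limit}, its linear pieces also supply a valid standard error.

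The results have limits. They concern global minimizers, and coverage is asymptotic for each fixed link rather than uniform over a class. The model is more structured than that of \cite{JKLPZ24}. For plain networks with $L\ge2$, we prove the law at most points but not at every point. Models with several indices and much smaller penalties remain open.

\section*{Appendix}
Section \ref{app:a} proves the deterministic lemmas and Section \ref{app:b} the oracle equivalence. Section \ref{app:c} verifies admissibility. Section \ref{app:d} derives the local limit, and Section \ref{app:e} completes the proofs of the main results.

\appendix
\section{Slopes and Transversal Parts}\label{app:a}
\begin{proof}[Proof of Lemma \ref{lem:slope}]
(a) Expression \eqref{eq:Vm} is convex in $(y_1,\ldots,y_m)$, so its maximum is attained at vertices of the path. A choice of an end vertex $0$ can be replaced by a repetition. Thus $2V_m(g)$ is the supremum of \eqref{eq:Vm} over $y_i=g'(r_i+)$ with $r_1\le\cdots\le r_m$. This is a seminorm, and so is $V=\sup_mV_m$.

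On a bounded component of $\{g<0\}$, the slope of $g$ goes from negative to positive, so its slope path passes through $0$. For an unbounded component, use the initial or final $0$ of the path. The successive slopes of $g_+$ are therefore met in order along the slope path of $g$. This gives $V_m(g_+)\le V_m(g)$. The bound $V(g)\le\|g\|$ is an equality at depth $0$ and follows by induction.

(b) Divide the line into intervals on which $g$ is alternately nondecreasing and nonincreasing. Let $p_k$ be the largest value of $|g'|$ on the $k$th interval. The slope path splits into loops based at $0$, the $k$th of length at least $2p_k$.

Points attaining $V_m(g)$ lie in at most $m$ loops. Deleting the other loops leaves a path of length at least $2V_m(g)$. Hence $p_k\le V(g)-V_m(g)$ for each deleted loop. Each retained interval contributes at most $2\delta$ to the variation of $\clip_\delta\circ g$. The others together contribute at most $2R(V(g)-V_m(g))$ on $[-R,R]$.

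(c) Let $\nu$ be the measure $dg'$ on $[-\infty,\infty]$, completed by masses $g'(-\infty)$ at $-\infty$ and $-g'(\infty)$ at $\infty$. It has total mass $0$ and total variation $2V(g)$. Put $\eta=(2H-\max H-\min H)/\lambda\in[-1,1]$. Integration by parts gives
\begin{equation}\label{eq:parts}
-\int g'H'=\frac\lambda2\int\eta\,d\nu .
\end{equation}
Define $\varsigma(t)\in\{-1,1\}$ by starting with $\varsigma\eta\ge0$ at $-\infty$ and changing sign whenever $\varsigma\eta$ reaches $-1/2$. Between two changes $\eta$ travels a distance at least $1$, so there are at most $m$ changes. Consequently $\int\varsigma\,d\nu\le2V_m(g)$. Since $|\eta-\varsigma/4|\le3/4$, we obtain $\int\eta\,d\nu\le\frac32V(g)+\frac12V_m(g)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:struct}]
Let $[\phi]_l=\inf\{r>0:\phi\in r\G_l\}$. If $\gamma$ is Lipschitz and $|v|=1$, then $\gamma(v^\top x)$ is an integral of half-space indicators, so
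\begin{equation}\label{eq:gauge}
[\gamma(v^\top\cdot)]_0\le|\gamma(-R)|+\int_{-R}^R|\gamma'| .
\end{equation}
In particular $[\Delta_zu]_0\le4R\|u\|_{w^\perp}$ at depth $0$.

Let $u$ have depth $l+1$, as in \eqref{eq:net}. On the ball, $|\Delta_zu_j|\le\delta_j:=2R\|u_j\|_{w^\perp}$. Put $\gamma_j(x)=\clip_{\delta_j}\big((u_j)_z(w^\top x)\big)$. When $|\Delta|\le\delta$, the quantity $(y+\Delta)_+-y_+$ is unchanged if $y$ is replaced by $\clip_\delta(y)$. Therefore
\[
\Delta_zu=\sum_ja_j\big\{(\gamma_j+\Delta_zu_j)_+-(\gamma_j)_+\big\}.
\]
Lemma \ref{lem:slope}(a), (b) and \eqref{eq:gauge} give $[\gamma_j]_0\le(2m+1)\delta_j+2Rs_z(u_j)$. Hence
\[
[\Delta_zu]_{l+1}\le\sum_j|a_j|\,[\Delta_zu_j]_l+12Rm\|u\|_{w^\perp}+4Rs_z^*(u).
\]
Since $s_z^*(u_j)\le s_z(u_j)$, induction gives $[\Delta_zf]_L\le12(L+1)R\,(m\|f\|_{w^\perp}+s_z^*(f))$.
\end{proof}

\section{Oracle Equivalence}\label{app:b}
We work on the event that $|X_i|\le R$ and $|\varepsilon_i|\le R$ for all $i$, and $\|Y\|_n\le C$. Its probability tends to one.

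Networks can be added and rescaled. The residual $\rho^w=Y-\wt g_w(w^\top X)$ therefore satisfies
\begin{equation}\label{eq:kkt}
\langle\rho^w,1\rangle_n=0,\qquad|\langle\rho^w,\phi(w^\top X)\rangle_n|\le\lambda\|\phi\|,\qquad\langle\rho^w,\wt g_w(w^\top X)\rangle_n=\lambda\|\wt g_w\|
\end{equation}
for all univariate networks $\phi$ of depth $L$. Comparison with the zero network gives $\|\rho^w\|_n\le C$ and $\|\wt g_w\|+\Pen(\wh f)\le C/\lambda$. Thus $|\wt g_w(0)|+\Lip(\wt g_w)=\tO(1)$, uniformly in $w$.

\begin{proof}[Proof of Lemma \ref{lem:dual}]
\emph{Step 1: a uniform deviation bound.}
Half-spaces have VC dimension $d+1$, so $\G_0$ has Rademacher complexity $\tO(n^{-1/2})$. Absolutely convex hulls preserve this complexity. By the contraction inequality, each layer multiplies it by at most a constant, as in \cite{BM02}. All members of $\G_L$ are bounded by $1$.

Let $\chi=1\{|X|\le R,|\varepsilon|\le R\}$. Apply symmetrization, contraction with $4ab=(a+b)^2-(a-b)^2$, and Markov's inequality. They give
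\begin{equation}\label{eq:emp}
\sup_{\phi\in\G_L,\ \psi\in\G_0}\Big\{|(P_n-P)(\chi Y\phi)|+|(P_n-P)(\chi\psi\phi)|\Big\}=\tO(n^{-1/2}),
\end{equation}
where $P_n$ and $P$ are the empirical and true laws of $(X,Y)$.

\emph{Step 2: the transversal part.}
Take $m=\lceil CR/\lambda\rceil$ with $C$ large. Let $z\sim N(0,\mathbf I_d-ww^\top)$ and $\bar f(x)=\E_zf_z(w^\top x)$. Then $\bar f$ is the conditional mean of $f$ given $w^\top X$, and $f-\bar f=\E_z\Delta_zf$.

For $|z|\le R$, Lemma \ref{lem:struct}, \eqref{eq:gauge} and \eqref{eq:emp} give
\[
|(P_n-P)(\chi\rho^w\Delta_zf)|\le\tO(n^{-1/2})\big(\|f\|_{w^\perp}+s_z^*(f)\big).
\]
For all $x$ and $z$ we have $|\Delta_zf(x)|\le(|x|+|z|)\|f\|_{w^\perp}$. The events $\{\chi=0\}$ and $\{|z|>R\}$ have probability smaller than any power of $1/n$, so they contribute at most $n^{-1}\|f\|_{w^\perp}$.

Under $P$, the function $f-\bar f$ is orthogonal to $\varepsilon$ and to all functions of $w^\top X$. Hence
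\[
|P\{\rho^w(f-\bar f)\}|=|P\{(g_0(\theta^\top X)-g_0(w^\top X))(f-\bar f)\}|\le C\sqrt d\,|w-\theta|\,\|f\|_{w^\perp}.
\]
Altogether, for some $\zeta_w=\tO(n^{-1/2}+|w-\theta|)$,
\begin{equation}\label{eq:trans}
|\langle\rho^w,f-\bar f\rangle_n|\le\zeta_w\big(\|f\|_{w^\perp}+\E_zs_z^*(f)\big).
\end{equation}

\emph{Step 3: the slices.}
We claim that
\begin{equation}\label{eq:slice}
\langle\rho^w,f_z(w^\top X)\rangle_n\le\lambda\|f\|_w-\tfrac\lambda4s_z^*(f).
\end{equation}
For $L=1$ this follows from \eqref{eq:kkt}, because $s_z^*=0$.

For $L\ge2$, define $H$ from $\rho^w$ by \eqref{eq:H}. For $a<b$, the ramp
\[
(t-a)_+-(t-b)_+=(b-a)-\big((b-a)-(t-a)_+\big)_+
\]
is a network of norm $1$ at depth $2$. Being nonnegative, it also has norm $1$ at every larger depth. So \eqref{eq:kkt} gives $\osc H\le\lambda$. Moreover $\int|H'|\le CR$, and $\langle\rho^w,g(w^\top X)\rangle_n=-\int g'H'$ for every piecewise linear $g$. Lemma \ref{lem:slope}(c) and $V(f_z)\le\|f\|_w$ bound the left side of \eqref{eq:slice} by $\lambda\|f\|_w-\frac\lambda4s_z(f)$. This proves the claim.

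Average \eqref{eq:slice} over $z$ and add \eqref{eq:trans}. When $\zeta_w\le\lambda/4$, the terms in $s_z^*$ have a nonpositive sum.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:oracle}]
Write $\Pen=\Pen(\wh f)$. In both classes, $\wt g_w(w^\top x)$ is a competitor with penalty $\|\wt g_w\|$. Expand the square in \eqref{eq:obj}, and use \eqref{eq:kkt} and Lemma \ref{lem:dual}. Whenever $\zeta_w\le\lambda/4$, this gives
\begin{equation}\label{eq:basic}
\tfrac12\|\wh f-\wt g_w(w^\top\cdot)\|_n^2+\lambda\big(\Pen-\|\wh f\|_w\big)\le\zeta_w\|\wh f\|_{w^\perp}.
\end{equation}
Take $w=\theta$. By \eqref{eq:pyth}, $\|\wh f\|_{\theta^\perp}^2\le2\Pen(\Pen-\|\wh f\|_\theta)$. Hence $\|\wh f\|_{\theta^\perp}\le2\zeta_\theta\Pen/\lambda=\tO(n^{-1/2})$. Both terms on the left of \eqref{eq:basic} are then $\tO(n^{-1})$, which proves the first assertion.

Now let $\wh f(x)=F(Ax)$. We first bound $\Pen$ from below. Since $g_0$ is not constant, some fixed ramp in $\theta^\top X$ is correlated with $Y$. For small $\lambda_0$, regression on this ramp makes \eqref{eq:obj} at most $\frac12\operatorname{Var}Y-c$. A network of norm at most $1/(R\log n)$ is within $1/\log n$ of a constant on the ball, so it cannot do as well. Thus $\Pen\ge1/(R\log n)$.

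Normalize $\|A\|_{\rm F}=1$. Since $\|\wh f\|_\theta\le|A\theta|\,\Pen$, we get $1-|A\theta|=\tO(n^{-1})$. Let $\alpha\ge|A\theta|$ be the top singular value of $A$. Let $u$ and $\wh w$ be corresponding left and right singular vectors, with $\wh w^\top\theta\ge0$. Then
\[
\alpha^2\{1-(\wh w^\top\theta)^2\}\le1-|A\theta|^2 .
\]
So $|\wh w-\theta|=\tO(n^{-1/2})$, and $\zeta_{\wh w}\le\lambda/4$.

Let $v$ be a first-layer weight of $F$. The component of $A^\top v$ along $\wh w$ has length $\alpha|u^\top v|$. Its orthogonal component has length at most $\sqrt{1-\alpha^2}\,|v-(u^\top v)u|$. By Cauchy--Schwarz these lengths sum to at most $|v|$. Summing over paths gives
\[
\|\wh f\|_{\wh w}+\|\wh f\|_{\wh w^\perp}\le\Pen .
\]
With $w=\wh w$, inequality \eqref{eq:basic} now forces $\|\wh f\|_{\wh w^\perp}=0$. Hence $\wh f$ is a univariate network in $\wh w^\top x$ of norm at most $\Pen$. It minimizes the univariate criterion, because every univariate network is a competitor.
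\end{proof}

\section{Admissibility}\label{app:c}
\begin{proof}[Proof of Lemma \ref{lem:adm}]
\emph{Plain networks with $L=1$.}
Write $\wh f=b+\sum_ja_j\phi_j$, where $a_j\ne0$, $\phi_j(x)=(v_j^\top x-b_j)_+$ and $|v_j|=1$. Take $w=\theta$ and $\rho=Y-\wh f(X)$. As in \eqref{eq:kkt}, we have $\sum_i\rho_i=0$ and $|\langle\rho,\phi\rangle_n|\le\lambda\|\phi\|$ for every network $\phi$ of depth $1$. Also $\sgn(a_j)\langle\rho,\phi_j\rangle_n=\lambda$ for every $j$.

Put $H_\pm(t)=\langle\rho,(\pm(\theta^\top X-t))_+\rangle_n$. Each of these functions differs from $H$ by a constant, takes values in $[-\lambda,\lambda]$, and vanishes somewhere. In particular $\osc H\le2\lambda$.

Let $c_j=v_j^\top\theta$ and $\delta_j=(1-c_j^2)^{1/2}$. Theorem \ref{th:oracle} gives $\|\rho-\rho^\theta\|_n=\tO(n^{-1/2})$. Together with \eqref{eq:trans}, this gives $|\langle\rho,\phi_j-\bar\phi_j\rangle_n|\le\zeta\delta_j$ for all $j$, with $\zeta=\tO(n^{-1/2})$. Since $\bar\phi_j$ is an average of neurons of norm $|c_j|$,
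\begin{equation}\label{eq:neuron}
\lambda-\zeta\delta_j\le\sgn(a_j)\langle\rho,\bar\phi_j\rangle_n\le\lambda|c_j|\le\lambda(1-\delta_j^2/2).
\end{equation}
Thus every neuron has $\delta_j\le2\zeta/\lambda$.

With $U$ standard normal,
\[
\langle\rho,\bar\phi_j\rangle_n=|c_j|\,\E_UH_{\sgn c_j}\big((b_j-\delta_jU)/c_j\big).
\]
Since $\PP(|U|\le1)>1/2$, \eqref{eq:neuron} provides a point $\tau_j$ with
\[
|c_j\tau_j-b_j|\le\delta_j,\qquad\sgn(a_j)H_{\sgn c_j}(\tau_j)\ge\lambda-\kappa,\qquad\kappa=4\zeta^2/\lambda .
\]
If $a_j>0$, then $H(\tau_j)\ge\max H-\kappa$. If $a_j<0$, then $H(\tau_j)\le\max H-\lambda+\kappa$. In particular, neurons of opposite signs never share a point $\tau_j$.

Define $g(t)=b+\sum_ja_j(c_j(t-\tau_j))_+$. Its kinks are exactly the $\tau_j$, and (K2) holds. On the ball,
\[
|\wh f(x)-g(\theta^\top x)|\le(R+1)\sum_j|a_j|\delta_j=\tO(n^{-1/2}).
\]
Together with $\sum_j|a_j|\le C/\lambda$ and $\sum_i\rho_i=0$, this gives (K1).

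\emph{Univariate fits.}
By Theorem \ref{th:oracle}, it remains to treat $g=\wt g_w$ with $|w-\theta|=\tO(n^{-1/2})$. Condition (K1) is immediate. For $L=1$, the argument above gives (K2), with $\delta_j=0$.

For $L\ge2$ we showed that $\osc H\le\lambda$. By \eqref{eq:kkt} and \eqref{eq:parts},
\[
\lambda\|g\|=\frac\lambda2\int\eta\,d\nu\le\lambda V(g)\le\lambda\|g\|.
\]
Hence $\eta=1$ at convex kinks and $\eta=-1$ at concave kinks. This gives (K2) with $\kappa=0$.
\end{proof}

\section{The Local Limit}\label{app:d}
\begin{proof}[Proof of Lemma \ref{lem:inv}]
If a $C^2$ majorant of $\YY$ touches it at $0$, then $\YY(s)\le O(s^2)$ near $0$. But $\limsup_{s\downarrow0}s^{-3/2}\YY(s)>0$ almost surely, by scaling and Blumenthal's zero--one law. So $0$ is not a contact point.

By \eqref{eq:inv}, the support of $d\HH'''$ lies in the contact set. Conversely, let $J$ be a bounded open interval with rational endpoints whose closure avoids $0$. Let $\psi\ge0$ be smooth and positive exactly on $J$. By the Cameron--Martin theorem, the processes $\YY+u\psi$, $u\in\R$, have equivalent laws.

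Let $E_u$ be the event that the invelope of $\YY+u\psi$ has a contact point in $J$ and has an affine second derivative on $J$. On $E_u$, this function is also the invelope of $\YY+u'\psi$ for $u'<u$, with no contact point in $J$. So the uncountably many events $E_u$ are pairwise almost surely disjoint. One of them is null, and by equivalence $E_0$ is null. A union over $J$ proves that the two sets are equal.

Finally, uniqueness and a shift of the origin show that $\HH''(s)-12s^2$ has the law of $\HH''(0)$. If this law were degenerate, $\HH''$ would be strictly convex. Then $\HH=\YY$, which is impossible because $\YY$ is not $C^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:local}]
Choose $r>0$, depending only on $g_0$ and $I$, so that $c\le g_0''\le C$ on $I_5$, where $I_k=[t_0-kr,t_0+kr]$. Put $e=g_0-g$, and let $\mu$ be the empirical measure of the $t_i$. For an interval $J$, put
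\[
Z(J)=\frac1n\sum_{t_i\in J}(\rho_i-e(t_i)),\qquad\xi(J)=\frac1n\sum_{\theta^\top X_i\in J}\varepsilon_i .
\]

\emph{Step 1: probabilistic bounds.}
Uniformly over bounded intervals $J$,
\begin{gather}
\mu(J)=\int_J\varphi+\tO(n^{-1/2}),\qquad|Z(J)|=\tO\big(n^{-1/2}|J|^{1/2}+n^{-3/4}\big),\label{eq:P1}\\
|Z(J)-\xi(J)|=\tO\big(n^{-1/2}|J|+n^{-3/4}\big).\label{eq:P2}
\end{gather}
The first bound is the VC inequality for slabs, which holds in all directions at once.

For the others, (K1) gives $\rho_i-e(t_i)=\varepsilon_i+\tO(n^{-1/2})$. Given the covariates, slabs and differences of two slabs cut out at most $n^{Cd}$ index sets. By a union bound, the noise sum over each such set of size $k$ is at most $C\sqrt{kd\log n}$ in absolute value. Finally, the slabs defining $Z(J)$ and $\xi(J)$ differ in $\tO(n^{1/2})$ observations.

In particular, $\mu(J)\asymp|J|$ for $J\subset I_5$ with $|J|\ge h/8$.

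\emph{Step 2: both components of $I_5\setminus I_4$ contain a convex kink.}
Otherwise $e$ is strongly convex on an interval of length $r$. The set where $|e|<c'$ then consists of at most two intervals, each of length $O(\sqrt{c'})$. For small $c'$, we therefore have $e\ge c'$ or $e\le-c'$ throughout some subinterval of length $r/4$.

Let $\psi$ be the tent function with slopes $\pm1$ on this subinterval. By \eqref{eq:P1}, $|n^{-1}\sum_i\rho_i\psi(t_i)|\ge c''-o(1)$, where $c''>0$ depends only on $g_0$ and $I$. This sum is a second difference of $H$, so its absolute value is at most $4\lambda_0$. For small $\lambda_0$ we have a contradiction.

\emph{Step 3: a bound on gaps.}
Let $a<b$ be consecutive convex kinks in $I_5$, with $\ell=b-a\ge h$. Let $\omega>0$ bound $|S(a)|$, $|S(b)|$, $\kappa/\ell$, and $|Z(J)|$ for $J\subset[a,b]$. We claim that
\begin{equation}\label{eq:gap}
\ell^3\le C\omega .
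\end{equation}
Put $a'=a+\ell/4$ and $b'=b-\ell/4$. By (K2),
\[
\kappa\ge H(a')-H(a)=-\frac\ell4S(a)+\frac1n\sum_{a<t_i\le a'}\rho_i(a'-t_i).
\]
Summation by parts gives $\int_{(a,a']}(a'-t)e\,d\mu\le C\omega\ell$. The same argument applies at $b$. For $u=e-C_1\omega/\ell$ with $C_1$ large, it follows that
\[
\int_{(a,a']}(a'-t)u\,d\mu<0,\qquad\int_{(b',b]}(t-b')u\,d\mu<0 .
\]
So $u$ is negative somewhere in each of the two outer quarters. On $[a,b]$, $g$ is concave and $u$ is strongly convex. Hence $u<0$ on $[a',b']$, and $u\le-c\ell^2$ on the middle quarter.

On $(a,a']$, the function $u$ changes sign at most once, from positive to negative. The ratio $(t-a)/(a'-t)$ is increasing. Let $\beta\ge0$ be its value at the sign change, or $0$ if there is none. Then $(t-a)u\le\beta(a'-t)u$ on $(a,a']$, so $\int_{(a,a']}(t-a)u\,d\mu\le0$. Likewise $\int_{(b',b]}(b-t)u\,d\mu\le0$.

For the trapezoid $\psi(t)=\min(t-a,\ell/4,b-t)_+$, we conclude that $\int\psi u\,d\mu\le-c\ell^4$. On the other hand,
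\[
\frac1n\sum_i\rho_i\psi(t_i)=H(a)-H(a')-H(b')+H(b)\ge-2\kappa ,
\]
so $\int\psi u\,d\mu\ge-C\omega\ell$. This proves \eqref{eq:gap}.

\emph{Step 4: a bound on the error.}
Let $\ell\ge h$, and suppose that $g$ is convex on $J_0=[y-8\ell,y+8\ell]\subset I_5$. Suppose that each $[y+j\ell,y+(j+1)\ell]\subset J_0$, $j\in\mathbb Z$, contains a kink. Let $\omega$ bound $|S|$ at these kinks and $|Z(J)|$ for $J\subset J_0$. Then
\begin{equation}\label{eq:err}
\sup_{|t-y|\le\ell}|e(t)|\le C(\ell^2+\omega/\ell).
\end{equation}
Indeed, each of $[y-8\ell,y-5\ell]$, $[y-4\ell,y-\ell]$ and $[y+\ell,y+4\ell]$ contains kinks $a<b$ with $b-a\ge\ell$. We have $S(a)-S(b)=\int_{(a,b]}e\,d\mu+Z((a,b])$. By continuity, the three intervals contain points $p_1,p_2,p_3$ at which $|e|\le C\omega/\ell$.

The function $e(t)-C(t-y)^2$ is concave on $J_0$. On $[p_2,p_3]$ it lies above its chord through $p_2,p_3$, and below its extended chord through $p_1,p_2$. This gives \eqref{eq:err}.

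\emph{Step 5: convexity and a first rate.}
At a convex kink $a$ we have $H(a\pm\delta)-H(a)\le\kappa$. For $\delta\ge n^{-1/2}$, \eqref{eq:P1} therefore gives
\begin{equation}\label{eq:S}
|S(a)|\le\frac\kappa\delta+\sup_{|t-a|\le\delta}|S(t)-S(a)|\le\frac\kappa\delta+\tO\Big(\delta\sup_{|t-a|\le\delta}|e(t)|+\sqrt{\delta/n}\Big).
\end{equation}
Take $\delta=n^{-1/2}$ and use $|e|=\tO(1)$. Then $|S|=\tO(n^{-1/2})$ at all convex kinks in $I_5$. By Steps 2 and 3, every gap between convex kinks that meets $I_4$ has length $\tO(n^{-1/6})$.

Since $H$ is $\tO(1)$-Lipschitz, it follows that $H>\max H-\lambda/2$ on $I_4$. By (K2), $g$ is convex on $I_4$. Step 4 now gives $|e|=\tO(n^{-1/3})$ on $I_3$. Using \eqref{eq:S} again, with $\delta=n^{-1/3}$, we obtain
\begin{equation}\label{eq:S2}
|S|=\tO(n^{-2/3})=o(h^3)\quad\text{at all kinks in }I_2 .
\end{equation}

\emph{Step 6: tightness.}
Fix $K\ge1$ and a small constant $c_1>0$. Let $\mathcal A_K$ be the event that $|\xi(J)|\le c_1u^3$ for all $u\ge Kh$ and all intervals $J\subset[t_0-u,t_0+u]$. By the VC inequality, with probability tending to one, each such range contains at most $Cnu$ of the points $\theta^\top X_i$. The sub-Gaussian maximal inequality, summed over $u=2^kKh$, gives
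\[
\limsup_n\PP(\mathcal A_K^c)\le Ce^{-cK^5}.
\]
Suppose that $[t_0+jKh,t_0+(j+1)Kh]$ has no kink for some $|j|\le8$. The gap containing it has length $\ell\ge Kh$. It lies in $I_2$ and within $10\ell$ of $t_0$. On $\mathcal A_K$, \eqref{eq:P2} and \eqref{eq:S2} allow us to take $\omega=(1000c_1+o(1))\ell^3$. For small $c_1$ this contradicts \eqref{eq:gap}.

All these intervals therefore contain kinks, and Step 4 gives
\begin{equation}\label{eq:tight}
\limsup_n\PP\Big(\sup_{|t-t_0|\le Kh}|e(t)|>CK^2h^2\Big)\le Ce^{-cK^5}.
\end{equation}
The same argument shows that $\tau_n^\pm=O_\PP(1)$.

\emph{Step 7: identification of the limit.}
Put
\[
G_n(s)=\frac{g(t_0+hs)-g_0(t_0)-g_0'(t_0)hs}{a_n},\qquad D_n(s)=\frac{\max H-H(t_0+hs)}{\varphi_0h^2a_n}\ge0 .
\]
Let $W_n(s)=\xi((t_0,t_0+hs])/(\varphi_0ha_n)$, with oriented intervals for $s<0$. Since $a_n^2n\varphi_0h=\sigma^2$, Donsker's theorem gives $W_n\Rightarrow W$ locally uniformly.

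On each compact set, $G_n$ is convex with probability tending to one, and bounded in probability by \eqref{eq:tight}. Its local Lipschitz constants are therefore tight. By \eqref{eq:H}, \eqref{eq:P1} and \eqref{eq:P2}, uniformly on compact sets,
\[
D_n'(s+)-D_n'(0+)=\int_0^s\big(G_n(u)-12u^2\big)\,du-W_n(s)+o_\PP(1).
\]
By (K2) and \eqref{eq:S2}, $D_n$ and its right derivative are $o(1)$ at the kink $\tau_n^+$. Hence $(D_n(0),D_n'(0+))$ is tight.

Pass to a weakly convergent subsequence and a Skorokhod representation. Then $(G_n,D_n,W_n)\to(G,D,W)$ locally uniformly, almost surely. The function $D+\YY$ majorizes $\YY$ and has the convex second derivative $G$. Every point in the support of $dG'$ is a limit of kinks of $G_n$. Every cluster point of kinks is a zero of $D$, because $\kappa=o(h^4)$. Thus $D+\YY$ satisfies \eqref{eq:inv} and equals $\HH$.

By Lemma \ref{lem:inv}, the support of $dG'$ equals the zero set of $D$ and avoids $0$. Hence $\tau_n^\pm\to\tau^\pm$. Every subsequential limit has the same law, which proves the joint convergence. The tail bound follows from \eqref{eq:tight} and the portmanteau theorem.
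\end{proof}

\section{Proof of Main Results}\label{app:e}
\begin{proof}[Proof of Theorem \ref{th:limit}]
(a) Take the triple of Lemma \ref{lem:adm}. By (K1), $\wh f(x)=g(t_0)+\tO(n^{-1/2})$, uniformly over $|x|\le R$ with $\theta^\top x=t_0$. The remainder is $o(a_n)$, so Lemma \ref{lem:local} gives the claim.

(b) Put $\Gamma(t)=\wh f(t\theta)-\wt g_\theta(t)$. By Theorem \ref{th:oracle},
\[
\sup_{|x|\le R}|\wh f(x)-\wh f(\theta\theta^\top x)|=\tO(n^{-1/2}),\qquad\frac1n\sum_i\Gamma(\theta^\top X_i)^2=\tO(n^{-1}).
\]
The function $\Gamma$ is $\tO(1)$-Lipschitz, and the spacings of the $\theta^\top X_i$ near $I$ are at most $C\log n/n$. Hence $\int_I\Gamma^2=\tO(n^{-1})=o(n^{-4/5})$. Therefore
\[
\int_I\E\min\Big\{1,\ \sup_{\theta^\top x=t,\ |x|\le R}\frac{|\wh f(x)-\wt g_\theta(t)|}{a_n(t)}\Big\}\,dt\to0 .
\]
For each $t\in I$, Lemmas \ref{lem:adm} and \ref{lem:local} give $(\wt g_\theta(t)-g_0(t))/a_n(t)\Rightarrow\HH''(0)$. Dominated convergence completes the proof.

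(c) The tail bound is part of Lemma \ref{lem:local}. It excludes every nondegenerate normal law, and $\HH''(0)$ is nondegenerate by Lemma \ref{lem:inv}. The last assertion follows from the convergence of types theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ci}]
Take the triple of Lemma \ref{lem:adm}, and put $J_n=[t_0+h\tau_n^-,t_0+h\tau_n^+]$. Since $\tau^\pm\ne0$, the distance from $t_0$ to either endpoint exceeds any given $\tO(n^{-1/2})$ quantity with probability tending to one. We claim that $\mathcal N_x$ agrees with $\{i:\theta^\top X_i\in J_n\}$, except for indices with $\theta^\top X_i$ within $\tO(n^{-1/2})$ of an endpoint.

With a linear input layer, the claim follows from $\wh f=g(\wh w^\top\cdot)$ and $|\wh w-\theta|=\tO(n^{-1/2})$.

For a plain network with $L=1$, the hyperplane of neuron $j$ meets the ball only at points whose index is within $\tO(n^{-1/2})$ of $\tau_j$. The $\tau_j$ are the kinks of $g$. Since $g$ is convex near $t_0$, those near $t_0$ have $a_j>0$. A segment from $x$ that stays inside the slab over $J_n$, away from its faces, crosses no hyperplane. A segment that leaves the slightly enlarged slab crosses one, at a place where no neuron of negative weight can cancel the kink. This proves the claim.

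By \eqref{eq:P1}, $N_x/(n\varphi_0h)=\tau_n^+-\tau_n^-+o_\PP(1)$. On $\mathcal N_x$, the residuals equal $\varepsilon_i+o(1)$ uniformly. For each $s>0$,
\[
\frac1{n\varphi_0h}\sum_i\varepsilon_i^21\{t_0<\theta^\top X_i\le t_0+hs\}\to\sigma^2s
\]
in probability. By monotonicity the convergence is locally uniform in $s$, and the same holds to the left of $t_0$. Hence $\wh S_x\to\sigma$ in probability.

Since $a_n\sqrt{n\varphi_0h}=\sigma$, Lemma \ref{lem:local} gives
\[
\frac{\sqrt{N_x}\,(\wh f(x)-f_0(x))}{\wh S_x}\ \Rightarrow\ \sqrt{\tau^+-\tau^-}\ \HH''(0)=\mathbb L .
\]
The assertions on coverage and length follow.
\end{proof}

\end{document}
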